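\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Single-Block Achievability Proof for the Binary Two-Hop Channel With a Finite-Battery Energy Harvesting Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a binary two-hop channel whose relay is powered, through a finite battery, by the symbols it receives. For a noiseless first hop and a memoryless second hop, Abdollahi Bafghi, Mirmohseni and Aref obtained a single-letter achievable rate by block Markov coding and backward decoding. We give a short proof of their theorem that uses one block. The relay does not decode. It reads its symbols from a random binary tree, the transmitter's codewords are random walks on this tree, and the receiver uses maximum likelihood decoding. The analysis needs only Markov's inequality and the law of large numbers for finite Markov chains. The same two estimates also give their rate for independent memoryless noise in both hops with deterministic energy loss.
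\end{abstract}

\section{Introduction}

A radio signal delivers energy as well as information, and a node without its own supply can store this energy and spend it later. When the storage is finite, the symbols that the node may send depend on everything it has received and sent before. The channel then has memory, and its state is hidden from the receiver.

The trade-off between information rate and delivered energy was formulated by Varshney \cite{Varshney}. Point-to-point channels with a finite battery at the transmitter were analyzed by Tutuncuoglu et al.\ \cite{Tutuncuoglu}, Shaviv et al.\ \cite{Shaviv}, and Mao and Hassibi \cite{Mao}. A harvesting relay with unlimited storage was treated by Fouladgar and Simeone \cite{Fouladgar}. Popovski et al.\ \cite{Popovski} studied two nodes that exchange finitely many energy units, and used a separate codebook for each energy state.

The two-hop channel with a finite battery at the relay was introduced by Abdollahi Bafghi, Mirmohseni and Aref \cite{AMAconf,AMA}. Their main theorem \cite[Theorem 1]{AMA} gives an achievable rate when only the second hop is noisy. Its proof splits the message among superposition codebooks, one for each state. It uses many blocks, adjusts the battery between them, and decodes forward at the relay and backward at the receiver. It also needs an asymptotic equipartition property for the hidden Markov output, which is proved for rational channel parameters and then extended by approximation. Eleven lemmas are used in all. We know of no proof other than this one and its conference version \cite{AMAconf}.

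In this paper, we show that none of these steps is needed. We let the relay's symbol be a random function of its whole received past, and we compare a wrong codeword with the true one. Let $R_1$ and $R_2$ be the rates that the theorem assigns to the two hops. Roughly, the codewords agree up to time $t$ with probability $2^{-tR_1}$. Once they differ, the relay uses separate randomness for them, and the receiver confuses them with probability at most about $2^{-(n-t)R_2}$. For every $t$, the product is at most $2^{-n\min\{R_1,R_2\}}$. Making this precise gives the following results:
\begin{itemize}
\item For a noiseless first hop and any binary memoryless second hop, we prove \cite[Theorem 1]{AMA} in full, with one block and two short lemmas.
\item For independent memoryless noise in both hops and deterministic energy loss, we deduce \cite[Theorem 3]{AMA} from the same lemmas.
\end{itemize}
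Both rates are due to \cite{AMAconf,AMA}; our contribution is the proof.

Section \ref{sec:model} describes the model. Section \ref{sec:second} discusses the origins of the method and proves the main theorem. Section \ref{sec:both} adds noise to the first hop, and Section \ref{sec:conc} concludes. The two lemmas are proved in the appendices.

\textbf{Notation}: We write $[a:b]=\{a,\dots,b\}$, $x_1^i=(x_{1,1},\dots,x_{1,i})$, and similarly for other sequences. Logarithms have base 2, $\ind\{\cdot\}$ is an indicator, and empty products equal 1. For a channel $W$, we put $W^n(y^n|x^n)=\prod_{i=1}^nW(y_i|x_i)$.

\section{System Model}
\label{sec:model}

We use the model of \cite{AMA}. At time $i$, the transmitter sends $X_{1,i}$, the relay sends $X_{2,i}$ and receives $Y_{2,i}$, and the receiver observes $Y_{3,i}$. All four symbols are binary. The second hop is a memoryless channel $W(y_3|x_2)$.

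The battery has size $U$, and its level at time $i$ is $U_i\in[0:U]$. A received 1 supplies one energy unit and a transmitted 1 costs $m$ units, where $m$ is a positive integer. Thus the relay must send $X_{2,i}=0$ whenever $U_i<m$, and
\begin{equation}
U_{i+1}=\min\{U_i+Y_{2,i}-mX_{2,i},\,U\}.
\label{eq:battery}
\end{equation}
The initial level $u_1$ is arbitrary and known to all nodes. The remarks after the two proofs show that it need not be known.

A code of length $n$ and rate $R$ has a codeword $x_1^n(w)$ for each message $w\in[1:\lceil2^{nR}\rceil]$, relay functions $x_{2,i}(y_2^{i-1})$ that obey the energy constraint, and a decoder that sees only $y_3^n$. We call $R$ achievable if there are such codes whose probability of error, for a uniformly distributed message, tends to zero as $n\to\infty$.

\section{Energy Harvesting Relay With Finite Battery: Noise in the Second Hop}
\label{sec:second}

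In this section $Y_2=X_1$. We call a conditional probability mass function (p.m.f.) $p(x_1,x_2|u)$ \emph{admissible} if it meets the conditions of \cite[Theorem 1]{AMA}, namely:
\begin{itemize}
\item for $u\ge m$, all four pairs $(x_1,x_2)$ have positive probability;
\item for $u<m$, exactly the two pairs with $x_2=0$ have positive probability.
\end{itemize}
If the inputs at each time are drawn from $p(x_1,x_2|U_i)$, then the battery level is a Markov chain. Repeating the pair $(1,0)$ leads from any level to $U$, so this chain has a single closed class and a unique stationary distribution $(\pi_u)$. Let $(X_{1|u},X_{2|u},Y_{3|u})$ have p.m.f.\ $p(x_1,x_2|u)W(y_3|x_2)$, and define
\begin{equation}
R_1=\sum_{u=0}^U\pi_uH(X_{1|u}\,|\,X_{2|u}),\qquad
R_2=\sum_{u=0}^U\pi_uI(X_{2|u};Y_{3|u}).
\label{eq:rates}
\end{equation}

\subsection{Related work}

Random tree codes, and the classification of wrong paths by the time at which they leave the true path, come from the theory of convolutional codes \cite{Forney}. Chang, Draper and Sahai \cite{Chang} used them for the sequential binning of a source, which is close to what our relay does with its input. Trees also describe the strategies of a relay in Kramer's networks with in-block memory \cite{Kramer}.

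Random maps at relays that do not decode were used by Avestimehr, Diggavi and Tse \cite{ADT}, who classify errors by the set of nodes that can distinguish two messages. Our splitting time plays the role of a cut in their time-unfolded network. Kolte, \"Ozg\"ur and Permuter \cite{Kolte} observed that a transmitter that knows the relay's observation can cooperate with it even if the relay decodes nothing. The relays in \cite{ADT,Kolte} act on long blocks. Ours acts symbol by symbol, so the battery can be built into the tree. The use of a threshold on a likelihood ratio goes back to Shannon \cite{Shannon}. We borrow these ideas, but we use no theorem from these papers.

\subsection{Main result}

\begin{theorem}[{\cite[Theorem 1]{AMA}}]
\label{thm:main}
Let the first hop be noiseless and let the second hop be any binary memoryless channel. For every admissible $p$, every rate
\begin{equation}
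R<\min\{R_1,R_2\}
\label{eq:main}
\end{equation}
is achievable. Hence so is every rate below the supremum of $\min\{R_1,R_2\}$ over admissible $p$.
\end{theorem}

\begin{IEEEproof}
Fix $r$ with $R<r<\min\{R_1,R_2\}$.

\textit{Codebook generation}:

The binary strings $s$ of length less than $n$ form a tree, whose root is the empty string $\emptyset$. We give each node a battery level $u(s)$ and a relay symbol $f(s)$, starting from $u(\emptyset)=u_1$. At node $s$, draw $f(s)$ from $p(x_2|u(s))$, using fresh randomness, and give the children of $s$ the levels
\begin{equation}
u(sa)=\min\{u(s)+a-mf(s),\,U\},\qquad a\in\{0,1\}.
\label{eq:tree}
\end{equation}
For a string $a^n$, let $F(a^n)=(f(\emptyset),f(a^1),\dots,f(a^{n-1}))$ list the symbols along its path.

Given the tree, generate the codewords $X_1^n(w)$ as independent walks from the root. A walk at node $s$ draws its next symbol from $p(x_1\,|\,x_2=f(s),\,u=u(s))$ and moves to the corresponding child.

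\textit{Encoding}:

\textbf{Transmitter}: For message $w$, it sends $X_1^n(w)$.

\textbf{Relay}: At time $i$, it sends $f(y_2^{i-1})$. By (\ref{eq:battery}) and (\ref{eq:tree}), its battery level is $u(y_2^{i-1})$. Since $f(s)=0$ whenever $u(s)<m$, the energy constraint always holds.

\textit{Decoding}:

The receiver chooses a message $w$ that maximizes $W^n(Y_3^n|F(X_1^n(w)))$.

\textit{Analysis of the probability of error}:

We average over the tree and the codewords. By symmetry, it is enough to consider message 1, provided that ties count as errors. An error then requires one of the events
\[
\Ec_w=\big\{W^n(Y_3^n|F(X_1^n(w)))\ge W^n(Y_3^n|F(X_1^n(1)))\big\},\qquad w\ne1.
\]
Let $Z_i=(U_i,X_{1,i},X_{2,i},Y_{3,i})$ describe the actual transmission at time $i$. The true walk reaches a new node at each step, and the symbol there was drawn with fresh randomness. Hence, given $Z_1,\dots,Z_{i-1}$,
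\begin{equation}
(X_{1,i},X_{2,i},Y_{3,i})\sim p(x_1,x_2|U_i)\,W(y_3|x_2).
\label{eq:step}
\end{equation}
In particular, $Y_{3,i}$ has conditional p.m.f.\ $Q(\cdot|U_i)$, where $Q(y|u)=\sum_{x_2}p(x_2|u)W(y|x_2)$. The ratios
\[
A_i=\frac{1}{p(X_{1,i}|X_{2,i},U_i)},\qquad
B_i=\frac{W(Y_{3,i}|X_{2,i})}{Q(Y_{3,i}|U_i)}
\]
are almost surely positive and finite. Define the event
\[
\Gc=\Big\{\prod_{i=1}^{t-1}A_i\prod_{i=t+1}^{n}B_i\ge2^{nr}\ \text{ for all }t\in[1:n]\Big\}.
\]

\begin{lemma}
\label{lem:good}
If $r<\min\{R_1,R_2\}$, then $P(\Gc)\to1$ as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:good}.
\end{IEEEproof}

\begin{lemma}
\label{lem:pair}
For every $w\ne1$, we have $P(\Gc\cap\Ec_w)\le n2^{-nr}$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:pair}.
\end{IEEEproof}

There are at most $2^{nR}$ wrong messages, so the average probability of error is at most
\[
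P(\Gc^c)+n2^{-n(r-R)},
\]
which tends to zero. For each $n$, some tree and codebook do at least as well as the average.
\end{IEEEproof}

\textit{Remark}: If $u_1$ is unknown, the transmitter first sends $U$ ones while the relay sends zeros. This fills the battery and costs no rate in the limit. Also, the relay can recover the message at the end of the block if this is desired, because two equal codewords were already counted as an error. The assumptions $m>1$ and $W(0|0)+W(1|1)\ne1$ of \cite{AMA} are not used.

\section{Energy Harvesting Relay With Finite Battery: Noise in Both Hops}
\label{sec:both}

Now let the first hop be a binary memoryless channel $V(y_2|x_1)$, whose noise is independent of that of the second hop. The battery still obeys (\ref{eq:battery}). Fix a p.m.f.\ $p(x_1)$, and fix $p(x_2|u)$ with full support for $u\ge m$ and concentrated on 0 for $u<m$. We assume that $Y_2$ is not constant under $p(x_1)$, since otherwise $I(X_1;Y_2)=0$ and the bound below gives no positive rate. Then
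\[
\tilde p(a,x_2|u)=p_{Y_2}(a)\,p(x_2|u)
\]
is admissible. Let $\pi$, $R_1$ and $R_2$ be defined from $\tilde p$ as in Section \ref{sec:second}, so that $R_1=H(Y_2)$.

\subsection{Main result}

As in \cite{AMA}, the receiver tries the sequences that the relay may plausibly have received.

\begin{theorem}[{\cite[Theorem 3]{AMA}}]
\label{thm:both}
For independent binary memoryless hops, the battery rule (\ref{eq:battery}), and any $p(x_1)$ and $p(x_2|u)$ as above, every rate
\begin{equation}
R<\min\Big\{I(X_1;Y_2),\ \sum_{u=0}^U\pi_uI(X_{2|u};Y_{3|u})-H(Y_2|X_1)\Big\}
\label{eq:both}
\end{equation}
is achievable.
\end{theorem}

\begin{IEEEproof}
Condition (\ref{eq:both}) says that $R+H(Y_2|X_1)<\min\{R_1,R_2\}$. Choose $h>H(Y_2|X_1)$ and $r$ with $R+h<r<\min\{R_1,R_2\}$.

\textit{Codebook generation and encoding}:

Generate the tree from $p(x_2|u)$ as before. Independently of it, draw all symbols of all codewords $X_1^n(w)$ i.i.d.\ from $p(x_1)$. The transmitter sends its codeword and the relay sends $f(y_2^{i-1})$.

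\textit{Decoding}:

Let $\Lc(w)=\{a^n:V^n(a^n|X_1^n(w))\ge2^{-nh}\}$. Among the pairs $(w,a^n)$ with $a^n\in\Lc(w)$, the receiver finds one that maximizes $W^n(Y_3^n|F(a^n))$, and outputs its $w$. If there is no such pair, it declares an error.

\textit{Analysis of the probability of error}:

Suppose that message 1 is sent. An error requires either $Y_2^n\notin\Lc(1)$ or one of the events
\[
\Dc_w=\big\{W^n(Y_3^n|F(a^n))\ge W^n(Y_3^n|F(Y_2^n))\text{ for some }a^n\in\Lc(w)\big\},\qquad w\ne1.
\]
Fix $w\ne1$. For the analysis only, pass $X_1^n(w)$ through an independent copy of $V$, and call the output $\tilde Y_2^n$. The sequences $Y_2^n$ and $\tilde Y_2^n$ are i.i.d.\ $p_{Y_2}$, and are independent of each other and of the tree. They are therefore two walks as in Section \ref{sec:second}, for the p.m.f.\ $\tilde p$, and $Y_3^n$ is the output of $W$ on the input $F(Y_2^n)$. So both lemmas apply, with $Y_2^n$ and $\tilde Y_2^n$ replacing $X_1^n(1)$ and $X_1^n(w)$ in $\Gc$ and $\Ec_w$.

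Condition on the tree, the codebook, $Y_2^n$ and $Y_3^n$, which together determine $\Gc$ and $\Dc_w$. If some $a^n\in\Lc(w)$ causes $\Dc_w$, then $\tilde Y_2^n=a^n$ with conditional probability at least $2^{-nh}$, and in that case $\Ec_w$ occurs. By Lemma \ref{lem:pair},
\[
2^{-nh}P(\Gc\cap\Dc_w)\le P(\Gc\cap\Ec_w)\le n2^{-nr}.
\]
The average probability of error is thus at most
\[
P(Y_2^n\notin\Lc(1))+P(\Gc^c)+n2^{-n(r-R-h)}.
\]
The three terms vanish by the weak law of large numbers, Lemma \ref{lem:good}, and the choice of $r$, respectively.
\end{IEEEproof}

\textit{Remark}: If $u_1$ is unknown, the transmitter first sends $\lceil\sqrt n\rceil$ copies of a symbol $x_1$ with $V(1|x_1)>0$, while the relay sends zeros. With probability tending to one, the relay receives at least $U$ ones and its battery is full. Otherwise, it sends zeros for the whole block.

\section{Discussions and Conclusions}
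\label{sec:conc}

We recovered Theorems 1 and 3 of \cite{AMA} with one block and no decoding at the relay. In the main theorem, the hidden state causes no difficulty for the receiver, because each message determines its own relay sequence. In the analysis, the hidden Markov law of the output is replaced by the product of the factors $Q(Y_{3,i}|U_i)$ along the true path. This product is common to all messages, so the decoder does not need to know it. Two matters lie outside this paper.

\textbf{Other rates}: We have not treated the timing-channel rate or the rate for random energy loss \cite[Theorems 2 and 4]{AMA}.

\textbf{Optimality and complexity}: We prove no converse. Also, the tree has exponentially many nodes, and it would be useful to know how much of its past the relay really has to remember.

\appendices

\section{Proof of Lemma \ref{lem:good}}
\label{app:good}

We use the law of large numbers for Markov chains \cite[Theorem 1.10.2]{Norris}: for an irreducible finite chain with any initial distribution, the time average of a real function of the state converges almost surely to its stationary mean. The same holds for a finite chain with a single closed class, since the chain enters that class almost surely.

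By (\ref{eq:battery}) and (\ref{eq:step}), $Z_1,\dots,Z_n$ are distributed as the first $n$ terms of a Markov chain $(Z_i)_{i\ge1}$ that does not depend on $n$. Its states are the quadruples with $p(x_1,x_2|u)W(y_3|x_2)>0$. Each state with $u=U$ is accessible from every state, so there is a single closed class. The stationary distribution is $\pi_u\,p(x_1,x_2|u)W(y_3|x_2)$, and under it $\log A_i$ and $\log B_i$ have means $R_1$ and $R_2$. Thus, almost surely,
\[
\alpha_k:=\sum_{i=1}^k\log A_i=kR_1+o(k),\qquad
\beta_k:=\sum_{i=1}^k\log B_i=kR_2+o(k).
\]
If a sequence satisfies $e_k=o(k)$, then $\max_{k\le n}|e_k|=o(n)$. So, almost surely and uniformly in $t\in[1:n]$,
\[
\alpha_{t-1}+\beta_n-\beta_t=(t-1)R_1+(n-t)R_2+o(n)\ge n\min\{R_1,R_2\}-o(n).
\]
The left side is the logarithm of the product that defines $\Gc$. Hence, almost surely, $\Gc$ holds for all large $n$, and $P(\Gc)\to1$.

\section{Proof of Lemma \ref{lem:pair}}
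\label{app:pair}

Let $X'_{1,i}$ and $X'_{2,i}$ be the $i$-th symbols of $X_1^n(w)$ and $F(X_1^n(w))$. Let $T$ be the first $i$ with $X'_{1,i}\ne X_{1,i}$, and put $T=n$ if there is none. The two walks use the same node at time $i$ exactly when $i\le T$. For $t\in[1:n]$, define
\[
B'_i=\frac{W(Y_{3,i}|X'_{2,i})}{Q(Y_{3,i}|U_i)},\qquad
L_t=\ind\{T=t\}\prod_{i=1}^{t-1}A_i\prod_{i=t+1}^{n}B'_i.
\]
The event $\Ec_w$ says that $\prod_{i=1}^nB'_i\ge\prod_{i=1}^nB_i$, and the factors with $i\le T$ are the same on both sides. Therefore $L_t\ge2^{nr}$ on $\Gc\cap\Ec_w\cap\{T=t\}$. By Markov's inequality and a sum over $t$, it suffices to show that $E[L_t]\le1$.

Let $\Fc_i$ be the history $(Z_j,X'_{1,j},X'_{2,j})_{j\le i}$. The history $\Fc_{i-1}$ determines the nodes used at time $i$ and their battery levels, but it is independent of the fresh randomness at these nodes.

\emph{After the split.} Let $i>t$, so that $\Fc_{i-1}$ determines whether $T=t$. On $\{T=t\}$, the walks use different nodes at time $i$. Given $\Fc_{i-1}$, the output $Y_{3,i}$ then has p.m.f.\ $Q(\cdot|U_i)$ and is independent of $X'_{2,i}$. Hence
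\begin{equation}
E[B'_i\mid\Fc_{i-1},X'_{2,i}]=\sum_{y:\,Q(y|U_i)>0}W(y|X'_{2,i})\le1.
\label{eq:after}
\end{equation}

\emph{Before the split.} On $\{T\ge i\}$, the walks use the same node at time $i$. Given $\Fc_{i-1}$ and $Z_i$, the symbol $X'_{1,i}$ then has p.m.f.\ $p(\cdot|X_{2,i},U_i)$, so it equals $X_{1,i}$ with probability $1/A_i$. Hence
\begin{equation}
E\big[A_i\ind\{X'_{1,i}=X_{1,i}\}\mid\Fc_{i-1},Z_i\big]=1.
\label{eq:before}
\end{equation}

We now remove the factors of $L_t$ from last to first. Using (\ref{eq:after}) for $i=n,\dots,t+1$, then $\ind\{T=t\}\le\prod_{i<t}\ind\{X'_{1,i}=X_{1,i}\}$, and then (\ref{eq:before}) for $i=t-1,\dots,1$, we obtain
\[
E[L_t]\le E\Big[\ind\{T=t\}\prod_{i=1}^{t-1}A_i\Big]
\le E\Big[\prod_{i=1}^{t-1}A_i\ind\{X'_{1,i}=X_{1,i}\}\Big]=1.
\]

\end{document}
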